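\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathfrak{R}}
\newcommand{\KK}{\mathfrak{K}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\Leadsto}{\mathrm{leadsto}}
\newcommand{\Var}{\mathrm{var}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}\ }

\begin{document}

\title[Relative Completeness of TREBL]{TREBL -- Relative Completeness\\
from Four Rules and Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
TREBL is a temporal logic for Event-B machines. Schewe et al.\ state that a
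system of 63 derivation rules is relative complete for it. This article gives a
short proof of relative completeness for all of TREBL. It uses four of those
rules, two of them with a corrected premise, and one added substitution rule
known from CTL$^*$ verification. As in the original theorem, machines are
consistent and sufficiently refined, and true state formulae are taken to be
derivable. The refinement always exists and only adds constants. Some addition
to the rules is necessary: if first-order reasoning treats temporal formulae as
atoms, the original system misses a formula that holds for every machine. For
the five standard all-traces conditions on state formulae we show that the
original rules suffice.
\end{abstract}

\maketitle

\section*{Introduction}

In Event-B \cite{Abr10} safety is proved by invariants and termination by
variants. Liveness conditions, such as the requirement that every request is
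eventually answered, concern whole traces. One would like to know that
invariants and variants suffice for them as well.

Hoang and Abrial \cite{HA11} gave sound rules for existence, progress and
persistence conditions. Ferrarotti et al.\ \cite{FRS24} studied their relative
completeness for a restricted class of machines. Schewe et al.\ \cite{SFR26}
then introduced the logic TREBL, in which all-traces operators, one-trace
operators and quantifiers can be nested. Their main result
\cite[Theorem~3.2]{SFR26} concerns a system $\RR$ made up of first-order rules
and 63 temporal rules. It states that $\RR$ derives every TREBL formula that
holds for a machine $M$, under three assumptions: $M$ is consistent, its
invariant includes every state formula true in all reachable states, and it is
refined enough for the required variants to be definable. Accompanying lemmata
construct such refinements.

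\para{Rationale and Scope.}
The proof in \cite{SFR26} treats patterns of operators separately. It uses eight
lemmata that transform machines in order to obtain variants, a case analysis for
progress formulae, and further families of rules for nested formulae. We remove
one operator at a time instead. Once the set of states satisfying a subformula
has a name, the next operator is applied to a state formula. Only four temporal
cases remain. This decomposition is due to work on branching-time verification,
in particular that of Fix and Grumberg \cite{FG96} and of Kesten and Pnueli
\cite{KP05}.

The decomposition needs a substitution rule SUB, which is not listed in $\RR$,
although such a step is taken informally in the producer--consumer example of
\cite{SFR26}. If SUB is counted as part of the logical basis, our result gives
the theorem of Schewe et al., with the conventions of Remarks \ref{rem-inv} and
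\ref{rem-reach}. If the basis consists of first-order rules that treat temporal
formulae as atoms, that theorem is false as stated, and our result is a repair
of it by one rule.

\para{Contribution of this Article.}
We use the trace semantics of the temporal operators and, like \cite{SFR26},
take true state formulae to be derivable. We prove the following.
\begin{enumerate}
\item Four rules of $\RR$, two of them with a corrected premise, together with
SUB are sound and relative complete for all of TREBL on consistent, sufficiently
refined machines (Theorems \ref{thm-sound} and \ref{thm-complete}). Deadlocks
and unbounded non-determinism are allowed, and the assumption on reachable
states is not needed.
\item A sufficient refinement can always be obtained by adding constants to the
context. Variables, events and traces stay the same (Lemma \ref{lem-refine}).
\item If its first-order rules treat temporal formulae as atoms, $\RR$ is
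incomplete however the machine is refined (Proposition \ref{prop-gap}). It does
suffice for the five standard all-traces conditions on state formulae, once
state quantifiers are restricted to reachable states (Proposition
\ref{prop-classical}).
\end{enumerate}
The proofs of (1) and (2) do not depend on (3), and no proof uses a lemma of
\cite{SFR26}.

\para{Organisation of the Article.}
Section \ref{sec:trebl} recalls the logic. Section \ref{sec:rules} presents the
rules and constructs their invariants and variants. Section \ref{sec:complete}
proves relative completeness, and Section \ref{sec:discussion} discusses related
work. Appendix \ref{app} deals with $\RR$ in the absence of SUB.

\section{The Temporal Event-B Logic}\label{sec:trebl}

\subsection{Machines and Traces}

Let $M$ be an Event-B machine with state variables $\bar v$ and invariant
$\iota$, and fix an interpretation of its context.\footnote{If several
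interpretations are intended, carry out the constructions below in each of them.
The resulting derivation is the same.} Let $\LL$ be the logic of Event-B, i.e.\
first-order logic with typed sets. Its formulae are the \emph{state formulae}.
If the events have guards $G_i$ and before-after predicates $P_i$, a step of $M$
is described by
\[
T \;\equiv\; \bigvee_i \exists \bar y\,
\big( G_i(\bar y,\bar v) \wedge P_i(\bar y,\bar v,\bar v') \big).
\]
A prime on a formula or term indicates that $\bar v$ is replaced by $\bar v'$.

Throughout, $M$ is \emph{consistent}: the initialisation establishes $\iota$ and
the events preserve it. A \emph{state} is a valuation satisfying $\iota$, and
quantifiers over $\bar v$ are read relative to $\iota$.\footnote{Outside the
appendix one may just as well take all well-typed valuations as states.} To
handle quantified formulae we fix a finite list $\bar x$ of logical variables,
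including those of the formula to be proved, and count their values as part of
the state. No step changes these values.

A \emph{path} is a non-empty sequence of states in which each state after the
first is a $T$-successor of the preceding one. A \emph{trace} is a path that is
infinite or ends in a state without successor. Under the feasibility obligation
of Event-B, the states without successor are the deadlocked ones. We use two
immediate facts.
\begin{itemize}
\item[(T1)] Every finite path extends to a trace.
\item[(T2)] If $S$ has no successor, the only trace from $S$ is $S$ itself.
Otherwise the traces from $S$ are exactly the sequences $S\tau$, where $\tau$ is
a trace from a successor of $S$.
\end{itemize}

\subsection{Temporal Operators}

All formulae are interpreted over states. Connectives and quantifiers have their
usual meaning, and
\begin{align*}
S &\models \square\varphi &&\text{iff on every trace from $S$ all states satisfy $\varphi$,}\\
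S &\models \square^1\varphi &&\text{iff on some trace from $S$ all states satisfy $\varphi$,}\\
S &\models \lozenge\varphi &&\text{iff on every trace from $S$ some state satisfies $\varphi$,}\\
S &\models \lozenge^1\varphi &&\text{iff on some trace from $S$ some state satisfies $\varphi$.}
\end{align*}
These are the clauses by which \cite{SFR26} introduces the
operators.\footnote{We do not use their encoding by update sets given there,
which for $\lozenge$ imposes a common bound on the number of steps in all
traces. In places \cite{SFR26} also reads $\lozenge\square\psi$, for
$\psi\in\LL$, as the weaker condition that every trace has a tail of
$\psi$-states. Proposition \ref{prop-classical} covers this reading.} We write
$\sem{\varphi}$ for the set of states satisfying $\varphi$. The formula is
\emph{valid} if all states satisfy it, and $M\models\varphi$ means that all
initial states do.

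\subsection{Definition of TREBL}

\begin{defi}
A \emph{constructor} is one of
\[
\square,\qquad \square^1,\qquad \lozenge,\qquad \lozenge^1,\qquad
\forall x,\qquad \exists x,\qquad (\psi\rightarrow\cdot\,)\ \text{ with }\psi\in\LL .
\]
A \emph{TREBL formula} has the form $C_n\cdots C_1\varphi_0$ with
$\varphi_0\in\LL$ and constructors $C_1,\dots,C_n$, $n\ge0$, where each
implication constructor has $\square$ or $\square^1$ directly on its left and
$\lozenge$ or $\lozenge^1$ directly on its right.
\end{defi}

This is the grammar of \cite{SFR26}, written out one symbol at a time. The
restriction on implications plays no role below, so we allow arbitrary sequences
of constructors. By the semantic clauses, every constructor $C$ is monotone:
\begin{equation}\label{eq-mono}
\sem{\alpha}\subseteq\sem{\beta}\quad\text{implies}\quad
\sem{C\alpha}\subseteq\sem{C\beta}.
\end{equation}
In particular, $\sem{C\alpha}$ depends only on $\sem{\alpha}$.

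\section{Sound Derivation Rules}\label{sec:rules}

Reasoning about state formulae is delegated to the axiom scheme
\[
\mathrm{AX}:\qquad M\vdash\chi \qquad\text{whenever $\chi\in\LL$ and $M\models\chi$.}
\]
This is also the base case of the completeness proof in \cite{SFR26}, where it
is supplied by the first-order rules. Over the standard integers it is an oracle
in the sense of Cook \cite{Coo78}. In this section $\alpha$ and $\gamma$ denote
state formulae.

\subsection{Rules for Invariance}

Preservation of $\alpha$ by all steps and by some step is expressed by
\begin{align*}
\Leadsto(\alpha,\alpha) &\equiv
 \forall\bar v\,\big(\alpha\rightarrow\forall\bar v'\,(T\rightarrow\alpha')\big),\\
\Leadsto^1(\alpha,\alpha) &\equiv
 \forall\bar v\,\big(\alpha\wedge(\exists\bar v'\,T)\rightarrow\exists\bar v'\,(T\wedge\alpha')\big).
\end{align*}

\begin{lem}\label{lem-inv-rule}
The following rules are sound:
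\[
\mathrm{INV}_1:\ \frac{M\vdash\alpha\qquad M\vdash\Leadsto(\alpha,\alpha)}{M\vdash\square\alpha}
\qquad
\mathrm{INV}_1^1:\ \frac{M\vdash\alpha\qquad M\vdash\Leadsto^1(\alpha,\alpha)}{M\vdash\square^1\alpha}
\]
\end{lem}

\begin{proof}
For the first rule use induction along a trace. For the second, start in any
initial state and choose a successor satisfying $\alpha$ for as long as there is
a successor. This yields a trace within $\sem{\alpha}$.
\end{proof}

\begin{rem}\label{rem-inv}
Our $\Leadsto^1$ asks for a successor satisfying $\alpha$, as the soundness
proof in \cite{SFR26} does, but lets a trace end. The formula printed there as
(1.6) quantifies universally over the outcomes of some event, so any disabled
event makes it true. To use the printed premise in the derivations below, add an
event with guard \textbf{false}. This changes no trace and makes that premise
valid.
\end{rem}

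The invariant needed to prove an invariance formula is that formula's own set of
states.

\begin{lem}\label{lem-inv}
If $\sem{\alpha}=\sem{\square\gamma}$, then $\alpha\rightarrow\gamma$ and
$\Leadsto(\alpha,\alpha)$ are valid. If $\sem{\alpha}=\sem{\square^1\gamma}$,
then $\alpha\rightarrow\gamma$ and $\Leadsto^1(\alpha,\alpha)$ are valid.
\end{lem}

\begin{proof}
Let $S\models\alpha$. In both cases some trace from $S$ lies within
$\sem{\gamma}$, in the first case by (T1). Hence $S\models\gamma$.

In the first case let $\tau$ be any trace from a successor $S'$ of $S$. Then
$S\tau$ lies within $\sem{\gamma}$, so $\tau$ does too. Thus $S'\models\alpha$.
In the second case suppose that $S$ has a successor. By (T2) the witnessing
trace has the form $S\tau$. The first state of $\tau$ is a successor of $S$, and
$\tau$ shows that it satisfies $\alpha$.
\end{proof}

\subsection{Variant Terms and Formulae}

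Let $t$ be a term with values in a well-founded partial order with least element
$0$. Define
\begin{align*}
\Var(t,\alpha,\gamma) &\equiv \forall\bar v\,\big(\alpha\wedge\neg\gamma\rightarrow
 t\neq0\wedge(\exists\bar v'\,T)\wedge\forall\bar v'\,(T\rightarrow\alpha'\wedge t'<t)\big),\\
\Var^1(t,\alpha,\gamma) &\equiv \forall\bar v\,\big(\alpha\wedge\neg\gamma\rightarrow
 t\neq0\wedge\exists\bar v'\,(T\wedge\alpha'\wedge t'<t)\big).
\end{align*}

\begin{lem}\label{lem-reach-rule}
The following rules are sound:
\[
\mathrm{R}:\ \frac{M\vdash\alpha\qquad M\vdash\Var(t,\alpha,\gamma)}{M\vdash\lozenge\gamma}
\qquad
\mathrm{R}^1:\ \frac{M\vdash\alpha\qquad M\vdash\Var^1(t,\alpha,\gamma)}{M\vdash\lozenge^1\gamma}
\]
\end{lem}

\begin{proof}
Under the premises of R, a trace from an initial state that avoids
$\sem{\gamma}$ stays within $\sem{\alpha}$, cannot end, and decreases $t$ at
each step. This contradicts well-foundedness. For R$^1$, start in any initial
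state and, while $\gamma$ fails, choose a successor that satisfies $\alpha$ and
decreases $t$. After finitely many steps $\gamma$ holds, and (T1) extends the
path to a trace.
\end{proof}

\begin{rem}\label{rem-reach}
In \cite{SFR26} the formula $\alpha$ is written $b=0$ for a Boolean variable
$b$. We allow $b$ to be a term, as the producer--consumer example there does.
With this convention $\Var^1$ is the printed premise of R$^1$, and $\Var$
implies the printed premise of R. We have added the conjunct
$\exists\bar v'\,T$, without which R would prove $\lozenge\,\textbf{false}$ for
a deadlocked machine.
\end{rem}

The next lemma provides all the variants needed for the main theorem.

\begin{lem}\label{lem-reach}
If $\sem{\alpha}=\sem{\lozenge\gamma}$, there is a function $t$ from states into
a well-founded partial order with least element such that
$\Var(t,\alpha,\gamma)$ is valid. If $\sem{\alpha}=\sem{\lozenge^1\gamma}$,
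there is a function $t$ from states into $\mathbb N$ such that
$\Var^1(t,\alpha,\gamma)$ is valid.
\end{lem}

\begin{proof}
Put $W=\sem{\alpha\wedge\neg\gamma}$, and first let
$\sem{\alpha}=\sem{\lozenge\gamma}$. No trace lies within $W$, since it would
start in $\sem{\lozenge\gamma}$ and avoid $\sem{\gamma}$. Hence every state in
$W$ has a successor, and $W$ contains no infinite path and therefore no cycle.
Every successor $S'$ of a state $S\in W$ satisfies $\alpha$: if $\tau$ is a
trace from $S'$, then $S\tau$ meets $\sem{\gamma}$ and $S\not\models\gamma$, so
$\tau$ meets $\sem{\gamma}$. Define
\[
t(S)=\{\,U\mid\text{some finite path from $S$ to $U$ lies entirely within $W$}\,\}.
\]
Then $S\in t(S)$ for $S\in W$, and $t(S)=\emptyset$ for $S\notin W$. Let $V$
consist of $0=\emptyset$ and the values of $t$, ordered by inclusion.

If $S'$ is a successor of $S\in W$, then $t(S')\subseteq t(S)$. Moreover
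$S\notin t(S')$, because $W$ contains no cycle. So $t(S)\neq0$ and
$t(S')\subsetneq t(S)$.

It remains to show that $V$ is well-founded. Suppose that
$t(S_0)\supsetneq t(S_1)\supsetneq\cdots$ is an infinite chain. None of these
sets is empty, so $S_{i+1}\in t(S_{i+1})\subseteq t(S_i)$ for all $i$. As
$S_{i+1}\neq S_i$, a path of at least one step leads from $S_i$ to $S_{i+1}$
within $W$. Joining these paths gives an infinite path within $W$, a
contradiction.

Now let $\sem{\alpha}=\sem{\lozenge^1\gamma}$. By (T1), a state satisfies
$\alpha$ iff a finite path leads from it into $\sem{\gamma}$. Let $t(S)$ be the
least number of steps of such a path from $S$, or $0$ if there is none. For
$S\in W$ we have $t(S)>0$, and the second state $S'$ of a shortest path
satisfies $\alpha$ and $t(S')<t(S)$.
\end{proof}

\subsection{Nested Temporal Operators}

Let $M[\alpha]$ be $M$ with its initialisation changed so that the set of
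initial states is $\sem{\alpha}$, which may be empty. States and steps are
unchanged, and hence so are all sets $\sem{\beta}$. Thus
\begin{equation}\label{eq-restart}
M[\alpha]\models\beta\quad\text{iff}\quad\sem{\alpha}\subseteq\sem{\beta},
\end{equation}
and $M[\alpha]\vdash\beta$ can be read as the sequent ``$\alpha$ entails
$\beta$''. Note that $M[\delta][\alpha]=M[\alpha]$ for every $\delta\in\LL$.

\begin{lem}\label{lem-sub}
For every constructor $C$ and every formula $\beta$ the following rule is sound:
\[
\mathrm{SUB}:\ \frac{M\vdash C\alpha\qquad M[\alpha]\vdash\beta}{M\vdash C\beta}
\]
\end{lem}

\begin{proof}
Combine (\ref{eq-restart}) and (\ref{eq-mono}).
\end{proof}

For $C\in\{\square,\square^1\}$ and $\beta\in\LL$, SUB amounts to the weakening
rules INV$_2$ and INV$_2^1$ of $\RR$. In general it is a form of the state
formula decomposition of Kesten and Pnueli \cite{KP05}.

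\begin{exa}\label{exa}
Let $M$ have one variable $v\in\{0,1\}$, initially $0$, and the single event
$v:\in\{v,1\}$. We derive $\square\lozenge^1\square(v=1)$. Rule INV$_1$ gives
$M[v=1]\vdash\square(v=1)$. Rule R$^1$ with $\alpha=\textbf{true}$ and $t=1-v$
gives $M[\textbf{true}]\vdash\lozenge^1(v=1)$. Hence
$M[\textbf{true}]\vdash\lozenge^1\square(v=1)$ by SUB. Finally INV$_1$ gives
$M\vdash\square\,\textbf{true}$, and SUB yields the claim.

The normalisation rule N of \cite[Appendix~B]{SFR26} would reduce this goal to
$\lozenge\square(v=1)$, which fails on the trace $0,0,\dots$. That rule also
infers $\square\lozenge\square^1(v=0)$, which is false for $M$, from
$\lozenge\square^1(v=0)$, which is true. So N cannot be kept in a sound system.
\end{exa}

\section{Relative Completeness}\label{sec:complete}

Let $\KK$ consist of AX and the rules INV$_1$, INV$_1^1$, R, R$^1$ and SUB.
Lemmata \ref{lem-inv-rule}, \ref{lem-reach-rule} and \ref{lem-sub} give the
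following.

\begin{thm}\label{thm-sound}
If $M$ is consistent and $M\vdash_{\KK}\varphi$, then $M\models\varphi$.
\end{thm}

For the converse let $\varphi=C_n\cdots C_1\varphi_0$ and put
$\varphi_k=C_k\cdots C_1\varphi_0$. We call $M$ \emph{sufficiently refined} for
$\varphi$ if the following invariants and variants can be written down in it:
\begin{enumerate}
\item for each $k\le n$, a state formula $\alpha_k$ with
$\sem{\alpha_k}=\sem{\varphi_k}$;
\item for each $k$ with $C_k\in\{\lozenge,\lozenge^1\}$, a term $t_k$ for the
function that Lemma \ref{lem-reach} provides for $\alpha=\alpha_k$ and
$\gamma=\alpha_{k-1}$.
\end{enumerate}
The lemma applies in (2) because (1) and (\ref{eq-mono}) give
\begin{equation}\label{eq-exact}
\sem{\alpha_k}=\sem{\varphi_k}=\sem{C_k\alpha_{k-1}}\qquad(1\le k\le n).
\end{equation}

\begin{lem}\label{lem-refine}
For every consistent machine $M$ and TREBL formula $\varphi$, adding finitely
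many constants to the context yields a machine $M'$ that is sufficiently refined
for $\varphi$ and has the same states, initial states and traces as $M$.
\end{lem}

\begin{proof}
Add constants $A_k$ for the sets $\sem{\varphi_k}$ and $f_k$ for the functions
in (2). Take $(\bar v,\bar x)\in A_k$ for $\alpha_k$ and $f_k(\bar v,\bar x)$
for $t_k$. The semantic clauses and the proof of Lemma \ref{lem-reach} define
these objects explicitly. They have Event-B types, being sets of states or
functions from states to sets of states or to numbers. The new constants occur
neither in the invariant nor in the initialisation or the events.
\end{proof}

\begin{thm}\label{thm-complete}
Let $\varphi$ be a TREBL formula, and let $M$ be consistent and sufficiently
refined for $\varphi$. If $M\models\varphi$, then $M\vdash_{\KK}\varphi$.
\end{thm}

\begin{proof}
We show by induction on $k$ that
\[
M[\delta]\vdash\varphi_k\quad\text{for every $\delta\in\LL$ with }
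\sem{\delta}\subseteq\sem{\varphi_k}.
\]
The theorem is the case in which $k=n$ and $\delta$ is the initialisation
predicate of $M$.

For $k=0$ use AX. Let $k>0$. The induction hypothesis gives
$M[\alpha_{k-1}]\vdash\varphi_{k-1}$, so by SUB it suffices to derive
\begin{equation}\label{eq-goal}
M[\delta]\vdash C_k\alpha_{k-1}.
\end{equation}
By (\ref{eq-exact}), $M[\delta]$ satisfies both $C_k\alpha_{k-1}$ and
$\alpha_k$. In particular, $M[\delta]\vdash\alpha_k$ by AX.

\textbf{Quantifiers and implication.} If $C_k$ is not temporal, then
$C_k\alpha_{k-1}\in\LL$, and (\ref{eq-goal}) is an instance of AX.

\textbf{Reachability.} If $C_k$ is $\lozenge$ or $\lozenge^1$, then
$\Var(t_k,\alpha_k,\alpha_{k-1})$ or $\Var^1(t_k,\alpha_k,\alpha_{k-1})$,
respectively, is valid by Lemma \ref{lem-reach} and so derivable by AX. Rule R
or R$^1$ gives (\ref{eq-goal}).

\textbf{Invariance.} If $C_k$ is $\square$ or $\square^1$, then Lemma
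\ref{lem-inv} and AX give the second premise of INV$_1$ or INV$_1^1$ for
$\alpha_k$. Hence $M[\delta]\vdash C_k\alpha_k$. They also give
$M[\alpha_k]\vdash\alpha_{k-1}$, and SUB yields (\ref{eq-goal}).
\end{proof}

Thus for every consistent $M$ and every TREBL formula $\varphi$, the refinement
$M'$ of Lemma \ref{lem-refine} satisfies
\[
M\models\varphi\quad\text{iff}\quad M'\vdash_{\KK}\varphi .
\]
Apart from instances of AX, the derivation has at most $3n$ steps. With the
conventions of Remarks \ref{rem-inv} and \ref{rem-reach}, each step is an
application of SUB or of a rule of $\RR$. So $\RR$ extended by SUB is relative
complete as well.

\section{Discussion and Conclusions}\label{sec:discussion}

Two choices make the proof short. First, a variant is defined from the paths
leaving a state, so the machine does not have to compute it. This removes the
buffers, counters and history variables of \cite[Appendix~A]{SFR26}. Second,
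each variant has to work only on the states where its own subformula holds.
Existence, persistence and progress formulae, in all their versions and
nestings, then need no separate treatment.

The methods are classical. Variants go back to Floyd \cite{Flo67}, and Manna and
Pnueli \cite{MP91} proved relative completeness of rules based on invariants and
variants for linear time. Apt and Plotkin \cite{AP86} showed that unbounded
non-determinism calls for ranks beyond the natural numbers. The set-valued
variant in Lemma \ref{lem-reach} stands in for the usual ordinal rank and stays
within the types of Event-B.

The closest earlier work is on branching time. Fix and Grumberg \cite{FG96} gave
a relative complete system in which the outermost operator determines the rule.
Kesten and Pnueli \cite{KP05} replace state subformulae of CTL$^*$ by
assertions; see also Gabbay and Pnueli \cite{GP08}. Their further step of adding
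Boolean variables for path formulae is not needed for TREBL. Beyene,
Brockschmidt and Rybalchenko \cite{BBR14} use auxiliary assertions in a similar
way for CTL with first-order quantifiers. The present article adds a
self-contained proof by this method for TREBL, the observation that four of the
original rules then suffice, and the analysis of $\RR$ in the appendix.

\begin{thebibliography}{BBR14}

\bibitem[Abr10]{Abr10}
J.-R. Abrial.
\emph{Modeling in Event-B: System and Software Engineering}.
Cambridge University Press, 2010.

\bibitem[AP86]{AP86}
K.~R. Apt and G.~D. Plotkin.
Countable nondeterminism and random assignment.
\emph{J. ACM}, 33(4), 1986.

\bibitem[BBR14]{BBR14}
T.~A. Beyene, M.~Brockschmidt and A.~Rybalchenko.
CTL+FO verification as constraint solving.
arXiv:1406.3988, 2014.

\bibitem[Coo78]{Coo78}
S.~A. Cook.
Soundness and completeness of an axiom system for program verification.
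\emph{SIAM J. Comput.}, 7(1), 1978.

\bibitem[FG96]{FG96}
L.~Fix and O.~Grumberg.
Verification of temporal properties.
\emph{J. Logic Comput.}, 6(3), 1996.

\bibitem[Flo67]{Flo67}
R.~W. Floyd.
Assigning meanings to programs.
In \emph{Mathematical Aspects of Computer Science}. AMS, 1967.

\bibitem[FRS$^+$24]{FRS24}
F.~Ferrarotti, P.~Rivi\`ere, K.-D. Schewe, N.~K. Singh and Y.~A\"{\i}t Ameur.
A complete fragment of LTL(EB).
In \emph{FoIKS 2024}. Springer, 2024.

\bibitem[GP08]{GP08}
D.~M. Gabbay and A.~Pnueli.
A sound and complete deductive system for CTL$^*$ verification.
\emph{Logic J. IGPL}, 16(6), 2008.

\bibitem[HA11]{HA11}
T.~S. Hoang and J.-R. Abrial.
Reasoning about liveness properties in Event-B.
In \emph{ICFEM 2011}. Springer, 2011.

\bibitem[KP05]{KP05}
Y.~Kesten and A.~Pnueli.
A compositional approach to CTL$^*$ verification.
\emph{Theoret. Comput. Sci.}, 331, 2005.

\bibitem[MP91]{MP91}
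Z.~Manna and A.~Pnueli.
Completing the temporal picture.
\emph{Theoret. Comput. Sci.}, 83, 1991.

\bibitem[SFR$^+$26]{SFR26}
K.-D. Schewe, F.~Ferrarotti, P.~Rivi\`ere, N.~K. Singh, G.~Dupont and
Y.~A\"{\i}t Ameur.
TREBL -- a relative complete temporal Event-B logic. Part I: Theory.
\emph{Log. Methods Comput. Sci.}, 22(4:7), 2026. arXiv:2509.01462.

\end{thebibliography}

\appendix

\section{The Original Derivation Rules}\label{app}

Here $\RR$ is the system listed in \cite[Section~3]{SFR26}, including AX but not
SUB. We let $X$ range over $\{\square,\square^1\}$ and $Y$ over
$\{\lozenge,\lozenge^1\}$.

\subsection{An Underivable Formula}

The system $\RR$ has no rules for the update-set modality by which \cite{SFR26}
encodes the temporal operators, and the completeness proof there applies the
first-order rules only to $\LL$. This motivates the hypothesis of the next
proposition.

\begin{prop}\label{prop-gap}
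Suppose that the first-order rules of $\RR$ treat formulae beginning with a
temporal operator as atoms. Let $M$ be any machine with an initial state, and
let $p,q\in\LL$. Then the TREBL formula
$\lozenge\square(p\rightarrow\lozenge\square q)$ is not derivable for $M$ in
$\RR$. For $q=\textbf{\upshape true}$ it holds for every machine.
\end{prop}

\begin{proof}
The last claim is immediate. Call the formulae of the given shape
\emph{exceptional}. Every temporal rule of $\RR$ has a conclusion beginning with
a temporal operator. Apart from N and NPR, the rules whose conclusion begins
with $\lozenge$ are
\begin{itemize}
\item R, with conclusion $\lozenge\psi$;
\item P and P$^{01}$, with conclusions $\lozenge X\psi$;
\item the eight PPR rules, with conclusions $\lozenge X(\chi\rightarrow Y\psi)$.
\end{itemize}
In each case $\psi,\chi\in\LL$, so the conclusion is not exceptional. The
premise of N or NPR is obtained from the conclusion by replacing blocks of
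consecutive temporal operators by their normal forms. The blocks $\lozenge$,
$\square$ and $\lozenge\square$ are already normal. Hence if the conclusion of N
or NPR is exceptional, it equals the premise.

Now reinterpret the formulae. Keep the meaning of $\LL$, and declare a formula
beginning with a temporal operator false in all states if it is exceptional, and
true in all states otherwise. Substituting terms for variables does not affect
whether a formula is exceptional, so the first-order rules remain sound, as does
AX. By the preceding paragraph all temporal rules are sound for this
interpretation too. Exceptional formulae are false in it and therefore
underivable.
\end{proof}

\subsection{The Standard All-Traces Conditions}

\begin{prop}\label{prop-classical}
Let $M$ be consistent, let $\psi,\chi\in\LL$, and suppose that
$M\models\varphi$, where $\varphi$ is one of
\[
\square\psi,\qquad\lozenge\psi,\qquad\square\lozenge\psi,\qquad
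\square(\chi\rightarrow\lozenge\psi),\qquad\lozenge\square\psi .
\]
Then $M'\vdash_{\RR}\varphi$ for a machine $M'$ obtained by extending the
context and strengthening the invariant to describe exactly the reachable
states. For $\lozenge\square\psi$ it suffices to assume that every trace from an
initial state has a non-empty tail within $\sem{\psi}$.
\end{prop}

\begin{proof}
Name the set of reachable states in the context and add membership in it to the
invariant. All states are now reachable. The sets, orders and functions used
below are also named in the context.

Say that $t$ \emph{descends} on a set $W$ if every $S\in W$ has a successor,
$t(S)\neq0$, and $t(S')<t(S)$ for all successors $S'$ of $S$. The premises of
the rules E, PR and P of \cite[Section~2]{SFR26} follow by AX from the
conditions below. (For E and P, the premise that $\neg\psi$-states are never
deadlocked also takes one application of INV$_1$.)
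\begin{itemize}
\item E yields $\square\lozenge\psi$ if $t$ descends on $\sem{\neg\psi}$.
\item PR, with intermediate formula $\alpha$ and with $b$ constantly $0$, yields
$\square(\chi\rightarrow\lozenge\psi)$ if $\chi\rightarrow\alpha$ and
$\Var(t,\alpha,\psi)$ are valid and no step from
$\sem{\neg\alpha\wedge\neg\psi}$ increases $t$.
\item P yields $\lozenge\square\psi$ if $t$ descends on $\sem{\neg\psi}$ and no
step increases $t$.
\end{itemize}

If $\varphi=\square\psi$, then $\psi$ is valid and INV$_1$ applies. For the next
three formulae choose $\alpha$ with $\sem{\alpha}=\sem{\lozenge\psi}$, and take
$t$ from Lemma \ref{lem-reach}. If $\varphi=\lozenge\psi$, rule R applies. If
$\varphi=\square\lozenge\psi$, then $\alpha$ is valid, so $t$ descends on
$\sem{\neg\psi}$ and E applies. If
$\varphi=\square(\chi\rightarrow\lozenge\psi)$, then $\chi\rightarrow\alpha$ is
valid. Redefine $t$ outside $\sem{\alpha}$ to be a new greatest element. This
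preserves $\Var(t,\alpha,\psi)$, and PR applies.

Finally let $\varphi=\lozenge\square\psi$ and $W=\sem{\neg\psi}$. Under either
hypothesis every trace from a reachable state has a non-empty tail outside $W$.
So every state in $W$ has a successor, and no path visits $W$ infinitely often.
We can therefore define ordinals, the first by well-founded recursion on $W$ and
the second for all states:
\begin{align*}
\rho(S)&=\sup\{\rho(U)+1\mid U\in W\text{ is reachable from $S$ in at least one step}\},\\
t(S)&=\sup\{\rho(U)+1\mid U\in W\text{ is reachable from $S$ in zero or more steps}\}.
\end{align*}
No step increases $t$. If $S'$ is a successor of $S\in W$, then
$t(S')\le\rho(S)<t(S)$. Hence $t$ descends on $W$, and P applies.
\end{proof}

\end{document}
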